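# Truthful $k$-Path Auctions versus the Buyer-Optimal Nash Equilibrium: A Tight Bound for $k\ge 13$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a truthful mechanism must overpay for $k$ edge-disjoint paths in a directed network. Chen, Elkind, Gravin and Petrov gave a mechanism with frugality ratio at most $\alpha\frac{k+1}{k}$, where $\alpha$ is an eigenvalue associated with the network, and proved a lower bound of $\frac{\alpha}{k}$. Their analysis compares the payment with the min-max path length of a flow of size $k+1$. It therefore applies to the buyer-optimal pure Nash equilibrium of the first-price auction, in which losers may bid above their costs.

We show that for this benchmark the factor $k+1$ cannot be reduced when $k\ge 13$. For every such $k$ and every $\varepsilon>0$, we construct an acyclic network on which every truthful mechanism, even a randomized one, has frugality ratio at least $(1-\varepsilon)\alpha\frac{k+1}{k}$. If only equilibria with an efficient winning set are admitted, we obtain a lower bound of $(1-\varepsilon)\alpha$ for every $k\ge 6$. Our bounds do not cover the benchmark of Karlin, Kempe and Tamir, which requires losers to bid exactly their costs.

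## 1 Introduction

Suppose that a customer needs $k$ edge-disjoint routes from a source $s$ to a sink $t$. Each edge belongs to a different agent, who alone knows the cost of using it. The customer could run a first-price auction and wait for the bids to reach an equilibrium. Alternatively, she could run a *truthful* mechanism, under which reporting the true cost is a dominant strategy. The *frugality ratio* of the mechanism is the worst-case ratio between its payment and the equilibrium payment.

A first-price auction has many equilibria, so one has to choose among them. Karlin, Kempe and Tamir [9] consider those in which all losers bid their costs, and take the cheapest one, of value $\nu$. Elkind, Goldberg and Goldberg [4] also consider the most expensive one, of value $\mu$. We work with the cheapest of *all* pure equilibria in which nobody bids below cost, and denote its value by $\sigma$. Thus $\sigma\le\nu\le\mu$.

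Chen, Elkind, Gravin and Petrov [2] related frugality to an eigenvalue $\alpha$ of the network. Their Pruning-Lifting mechanism keeps a cheapest flow of size $k+1$ and then scales the bids by an eigenvector. Against $\mu$ it has the optimal ratio $\alpha/k$. Against $\nu$ their guarantee is larger by a factor of $k+1$.

The source of this factor is easy to locate. Let $\delta$ be the minimum, over all flows of size $k+1$, of the cost of the longest path in the flow. Every equilibrium pays at least $k\delta$, and the mechanism pays at most $(k+1)\alpha\delta$. A mechanism that kept the flow attaining $\delta$ would pay only $\alpha\delta$, but, as noted in [2], this pruning rule is not monotone. It is natural to ask whether some truthful mechanism can recover part of the lost factor.

### 1.1 Our Results

**A tight lower bound.** We show that for $k\ge13$ no part of it can be recovered in the worst case over networks. For every $\varepsilon>0$ there is a network on which every truthful mechanism pays more than
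$$(1-\varepsilon)(k+1)\,\alpha\,\delta=(1-\varepsilon)\,\alpha\,\tfrac{k+1}{k}\,\sigma$$
on some cost vector (Theorem 5.1). The mechanism may be randomized, need only be truthful in expectation, and is subject to no measurability or computational restriction. On our networks $\sigma$ is also the smallest value of $\nu$ that the customer can obtain by excluding agents, so the bound is tight for that benchmark as well.

**Efficient equilibria.** In the cheapest equilibrium, the winning set need not have minimum cost. This is not what causes the linear gap. For every $k\ge6$ we prove a lower bound of $(1-\varepsilon)\alpha$ against the cheapest equilibrium whose winning set does have minimum cost (Theorem 5.2). This is within a factor of $\frac{k+1}{k}$ of the upper bound. The only difference between this benchmark and $\nu$ is that losers may overbid. We use that freedom, and we claim no new bound for $\nu$ itself.

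**Techniques.** The lower bound of [2] uses a single costly edge in a fixed flow. On such inputs all the benchmarks coincide. We instead connect many blocks in series and put a random cost on one random edge of each block. Every truthful mechanism then pays about $\alpha$ times the *sum* of the costs. On the other hand, once the costly edges are known, we can find a flow whose longest path has only about a $\frac1{k+1}$ fraction of that sum.

The difficulty is that $\alpha$ is a maximum over all flows, and making edges parallel tends to increase it. We design a gadget from which a flow can detach any one short segment, but never two. Balanced blocks built from this gadget spread the costs over $k$ paths. To use the last path as well, we add unbalanced blocks of geometrically varying sizes.

### 1.2 Related Work

Path auctions were introduced by Nisan and Ronen [10], and their frugality was studied in [1, 5, 9]. Kempe, Salek and Moore [8] found the spectral mechanism for flows independently of [2], and analyzed it against $\mu$. Equilibria of first-price path auctions are studied in [7]. Chen and Karlin [3] showed that excluding agents can lower $\nu$, and compared $\nu$ with its minimum over all submarkets. Their results compare equilibria with each other, whereas ours concern truthful payments.

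To our knowledge, the best published lower bound for our benchmarks is the bound $\alpha/k$ of [2], which is the work closest to ours. Our Lemma 4.1 is a discrete, averaged form of its argument by Young's inequality. Our Lemma 2.5 follows its lower bound on $\nu$.

## 2 Preliminaries

A *network* is a directed graph $G=(V,E)$ with vertices $s,t$ that are joined by at least $k+1$ edge-disjoint paths. An *$r$-flow* is a union of $r$ edge-disjoint $s$-$t$ paths. A set of edges is *feasible* if it contains a $k$-flow. Each edge $e$ is an agent with cost $c(e)\ge0$ and bid $b(e)$. We write $c(T)$ and $b(T)$ for sums over a set $T$.

A *mechanism* maps the bids to a feasible set of winners and to payments, possibly at random. Let $x_e(\mathbf b)$ be the probability that $e$ wins, let $p_e(\mathbf b)$ be its expected payment, and let $p=\sum_e p_e$. The mechanism is *truthful* if for all $e$, $\mathbf c$ and $z\ge0$,
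$$p_e(\mathbf c)-c(e)x_e(\mathbf c)\ \ge\ \max\{0,\ p_e(z,\mathbf c_{-e})-c(e)x_e(z,\mathbf c_{-e})\}.$$
This includes voluntary participation, and it implies $p_e\ge0$.

**Definition 2.1 (Nash equilibrium).** A bid vector $\mathbf b$ and a feasible set $S$ form an *equilibrium* for $\mathbf c$ if:

1. $b(e)\ge c(e)$ for all $e$;
2. $b(S)\le b(T)$ for every feasible $T$;
3. for every $e\in S$, some feasible $T$ with $e\notin T$ has $b(T)=b(S)$;
4. for every $e\notin S$ and every feasible $T\ni e$, we have $b(T\setminus\{e\})+c(e)\ge b(S)$.

As usual, ties in the first-price auction are broken in favor of $S$. By (3), a winner who raises its bid loses. By (4), a loser cannot win with a bid above its cost.

**Definition 2.2 (Benchmarks).** Let $\sigma(\mathbf c)$ be the minimum of $b(S)$ over all equilibria. Let $\sigma^*(\mathbf c)$ be the minimum over *efficient* equilibria, that is, those in which $S$ is a feasible set of minimum cost. The *frugality ratio* of a mechanism against $\sigma$ is the least $\phi$ such that $p(\mathbf c)\le\phi\,\sigma(\mathbf c)$ for all $\mathbf c$, and likewise for other benchmarks.

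If all losers bid their costs, then (4) follows from (2), and the equilibrium is efficient. The minimum over such equilibria is the benchmark $\nu$ of [9]. Hence $\sigma\le\sigma^*\le\nu$.

**Definition 2.3 ([2]).** The *dependency graph* $\mathcal H(F)$ of a $(k+1)$-flow $F$ has vertex set $F$, and $e,e'$ are adjacent if $F\setminus\{e,e'\}$ is infeasible. Let $\alpha$ be the maximum, over all $(k+1)$-flows $F$ in $G$, of the largest adjacency eigenvalue of $\mathcal H(F)$. Let $\delta(\mathbf c)$ be the minimum, over all $(k+1)$-flows $F$ without a cycle of positive cost, of the largest cost of an $s$-$t$ path in $F$.

**Theorem 2.4 ([2, proof of Theorem 5.1]).** *On every network, the Pruning-Lifting $k$-paths mechanism is truthful and pays at most $(k+1)\alpha\,\delta(\mathbf c)$.*

The next three statements are proved in Appendix A.

**Lemma 2.5.** *On every network, $\sigma(\mathbf c)\ge k\,\delta(\mathbf c)$.*

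Thus the mechanism of [2] has ratio at most $\alpha\frac{k+1}{k}$ against both $\sigma$ and $\sigma^*$.

Call a network *subdivided* if every edge has an endpoint, other than $s$ and $t$, whose in-degree and out-degree are both one.

**Lemma 2.6.** *Let $G$ be acyclic and subdivided, let $F$ be a $(k+1)$-flow, and let $S$ be a $k$-flow. Suppose that $\pi$ is a function on the vertices of $F\cup S$ with $\pi(s)=0$ and $\pi(t)=D$. Suppose also that $\pi(v)-\pi(u)\ge c(uv)$ for all $uv\in F\cup S$, with equality on $F\setminus S$. Then there is an equilibrium with winning set $S$ and payment $kD$.*

**Corollary 2.7.** *If $G$ is acyclic and subdivided, then $\sigma(\mathbf c)=k\,\delta(\mathbf c)$. This value is also the minimum of $\nu(\mathbf c)$ over all subnetworks of $G$.*

## 3 Chain Networks

In this section we describe our networks and their properties. Throughout, $k\ge6$. A *link* from $u$ to $v$ is a directed path of two edges whose middle vertex lies on no other edge. The *tail* and *head* of a path are its first and last vertices.

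### 3.1 Tracks

A *track of order $d\ge2$* has stages $0,1,\dots,d+1$. Stage $i$ consists of three directed paths $X_i,P_i,Y_i$, called *lines*. The lines $P_1,\dots,P_d$ have $d$ edges each and are called *segments*. All other lines are links.

The lines are vertex-disjoint, with two exceptions. The lines $P_0$ and $Y_0$ share their tail, the *entry hub*. The lines $X_{d+1}$ and $P_{d+1}$ share their head, the *exit hub*. We call the tail of $X_0$ the *lane entry*, and the head of $Y_{d+1}$ the *lane exit*.

For $0\le i\le d$, *junction $i$* connects stage $i$ to stage $i+1$. Let $A_i$ be the head of $X_i$, and let $B_i$ be the tail of $Y_{i+1}$. The junction has eight links, one for each pair of vertices in consecutive sets below:
$$\{\operatorname{head}P_i,\ \operatorname{head}Y_i\}\ \longrightarrow\ \{A_i,\ B_i\}\ \longrightarrow\ \{\operatorname{tail}X_{i+1},\ \operatorname{tail}P_{i+1}\}.$$

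A *routing* of the track is a union of three edge-disjoint paths, each traversing one line of every stage.

**Lemma 3.1.**

*(a) For each segment there is a routing with the following properties. One path, the* lane*, runs from the lane entry through that segment to the lane exit. The other two paths run from the entry hub to the exit hub and are vertex-disjoint from the lane.*

*(b) Within any routing, at most one segment is unreachable from the entry hub, and at most one segment fails to reach the exit hub. Moreover, there are at most $2d$ pairs $1\le i<j\le d$ such that $P_i$ does not reach $P_j$.*

The proof is in Appendix B.1.

### 3.2 Blocks and Chains

Fix a large integer $m$. A *block* has an *in-hub*, an *out-hub*, $k$ *inlets* and $k$ *outlets*. We use three kinds of block.

- **Balanced block.** It contains two tracks of order $m$. The in-hub is the entry hub of both, and the out-hub is the exit hub of both. The two lane entries are inlets, and the two lane exits are outlets. Three further inlets are linked to the in-hub, and the out-hub is linked to three further outlets.

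- **Skew block with parameter $q$.** Here $q$ divides $m$ and $m/q\ge2$. A path of $q^2m^2$ edges, the *trunk*, leads from the in-hub to the out-hub. There is also one track of order $m/q$. Its entry hub is the in-hub, its lane entry is an inlet, and its lane exit is an outlet. Two further inlets are linked to the in-hub. The exit hub of the track is a separate vertex, and it is linked to two further outlets.

- **Merge block.** The in-hub and the out-hub are the same vertex. It has links from $k-1$ inlets and links to $k-1$ outlets.

In each case, the remaining inlets are matched to the remaining outlets by links, called *bypasses*. Their number is $k-5$, $k-3$ and $1$, respectively.

A *chain* is the network obtained from a sequence of blocks as follows. We link the out-hub of each block to the in-hub of the next block. We also link every outlet of each block to every inlet of the next block. Finally, we link $s$ to the in-hub and the inlets of the first block, and we link the out-hub and the outlets of the last block to $t$. Every chain is acyclic and subdivided.

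The edges of segments and trunks are called *heavy*. The heavy edges of a balanced or skew block form two *sides*, one for each track or trunk. The sides have sizes $m^2$ and $m^2$, or $m^2/q^2$ and $q^2m^2$. In both cases the product of the sizes is $m^4$. Two edges on different sides of the same block are *opposite*.

**Lemma 3.2.** *In a chain, every feasible set contains at least one of any two opposite edges. Every $(k+1)$-flow contains all trunks and all links between hubs of consecutive blocks, and induces a routing of every track.*

*Proof.* In a balanced or skew block, choose any stage of each track. Take one edge from each line of the chosen stages, one from each bypass, and one from the trunk if there is one. These $k+1$ edges meet every $s$-$t$ path, and they can be chosen to include any given opposite pair.

Similarly, the link entering an in-hub from the previous out-hub and the $k$ links leaving the inlets of that block give a cut of $k+1$ edges. A feasible set omits at most one edge of any of these cuts, and a $(k+1)$-flow omits none. ∎

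Call a pair of heavy edges *loose* if one lies in the track of a skew block, the other lies in a later block, and no merge block lies between them. Let $\lambda$ be the largest eigenvalue of the graph formed by the loose pairs, with $\lambda=0$ if there are none. The following lemma is proved in Appendix B.2.

**Lemma 3.3.** *For a chain, $\alpha\le m^2+\lambda+O(m^{3/2})$. The implied constant depends on $k$ and on the sequence of block kinds and parameters, but not on $m$.*

### 3.3 Schedules

Suppose that one heavy edge is *marked* in each balanced or skew block, and that all unmarked edges have cost $0$. We describe flows by following $k$ *strands*, which pass through the inlets and outlets, and one *spine*, which passes through the in-hubs and out-hubs.

Each strand and the spine has a *level*, initially $0$. When several of them *meet*, each takes the largest of their levels. A *schedule* makes the following choices, block by block.

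- In a balanced block, three strands meet the spine. A fourth strand adds the cost of the marked edge to its level.
- In a skew block, two strands meet the spine. The spine then adds the cost of the trunk to its level. A third strand adds the cost of the track to its level.
- In a merge block, $k-1$ strands meet the spine.

All other levels stay the same. The choices may depend on the entire cost vector.

**Lemma 3.4.** *For every schedule, $\delta(\mathbf c)$ is at most the largest final level.*

*Proof.* Route every track as in Lemma 3.1(a), with the lane passing through the marked edge if the track contains it. Every outlet is linked to every inlet of the next block, so the strands can be assigned to the inlets of each block by any bijection.

Send the strands that meet the spine to the inlets linked to the in-hub. They leave through the outlets linked from the out-hub, or from the exit hub of the track in a skew block. Send the strand that receives a track's cost along the lane of that track. Send the other strands along the remaining lane, if any, and the bypasses.

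This gives a $(k+1)$-flow $F$ in which each lane and each bypass is vertex-disjoint from the other paths. By induction on the blocks, the level of a strand is the largest cost of a path in $F$ from $s$ to its current outlet. The same holds for the spine and the current out-hub. ∎

## 4 A Lower Bound on Payments

We now define a random cost vector on a chain. Fix $\eta>0$ and a positive integer $N$. Give each heavy edge a weight $w(e)$. The weight is $\eta$ in a balanced block, $1$ on a trunk, and $q^2$ in the track of a skew block with parameter $q$.

Independently in each balanced or skew block, mark one heavy edge $e$, chosen with probability proportional to $w(e)$. Set $c(e)=w(e)\,i/N$, where $i$ is uniform in $\{0,1,\dots,N\}$. All other edges have cost $0$.

**Lemma 4.1.** *Every truthful mechanism on a chain satisfies*
$$\mathbb E\,[p(\mathbf c)]\ \ge\ \frac{N}{N+1}\,m^2\;\mathbb E\,[c(E)].$$

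*Proof.* Fix a heavy edge $v$ and the bids of all other edges, and put $U(z)=p_v(z)-z\,x_v(z)$. Truthfulness gives $U\ge0$ and $U(z)\ge U(z')+(z'-z)x_v(z')$. Applying this to consecutive multiples of $w(v)/N$, we get
$$p_v(0)\ \ge\ \frac{w(v)}{N}\sum_{j=1}^N x_v\!\left(\frac{w(v)j}{N}\right).\tag{1}$$

Now consider a block with sides $E_1,E_2$, whose edges have weights $w_1,w_2$. Let $W=|E_1|w_1+|E_2|w_2$. Our choice of weights makes $|E_1|w_1^2$ and $|E_2|w_2^2$ equal; call this number $K$. The expected cost of the block is $K/W$. Since $|E_1||E_2|=m^4$, we also have $|E_1||E_2|w_1w_2=m^2K$.

Condition on the costs outside this block. For $u\in E_1$ and $v\in E_2$, let $\mathbf c^{uv}_{ij}$ be the vector in which $u$ costs $w_1i/N$, $v$ costs $w_2j/N$, and the rest of the block costs $0$.

With probability $\frac{w_1}{W(N+1)}$, the edge $u$ is marked and costs $w_1i/N$. In that event, (1) shows that each $v\in E_2$ is paid at least $\frac{w_2}{N}\sum_{j=1}^N x_v(\mathbf c^{uv}_{ij})$. The symmetric statement holds when an edge of $E_2$ is marked. So the expected payment to the heavy edges of the block is at least
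$$\frac{w_1w_2}{WN(N+1)}\sum_{u\in E_1}\sum_{v\in E_2}\sum_{i,j=1}^N\Big(x_u(\mathbf c^{uv}_{ij})+x_v(\mathbf c^{uv}_{ij})\Big).$$
By Lemma 3.2, every summand is at least $1$. The expression is therefore at least $\frac{N}{N+1}m^2K/W$. Summing over the blocks completes the proof, since all other expected payments are nonnegative. ∎

## 5 Lower Bounds on Frugality

It remains to choose chains for which $\alpha$ is close to $m^2$ and the equilibria are cheap.

### 5.1 Buyer-Optimal Equilibria

**Theorem 5.1.** *For every $k\ge13$ and $0<\varepsilon<1$, there is an acyclic network on which every truthful mechanism has a cost vector $\mathbf c$ with*
$$p(\mathbf c)\ >\ (1-\varepsilon)(k+1)\,\alpha\,\delta(\mathbf c)\ =\ (1-\varepsilon)\,\alpha\,\frac{k+1}{k}\,\sigma(\mathbf c).$$

*Proof.* We use positive integers $R,n,Q,L$, to be chosen at the end. The chain consists of $L$ identical *periods*. A period consists of $R$ *rounds* followed by a merge block. Round $j$ consists of $n$ balanced blocks followed by a skew block with parameter $q_j=Q^{R+1-j}$. We take $m$ to be a multiple of $2Q^R$, and draw the costs as in Section 4 with $\eta=(k-1)/n$.

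**The eigenvalue.** Every loose pair lies within one period. The skew track of round $j$ has $m^2/q_j^2\le m^2/Q^2$ heavy edges. With the trunk of a round $i>j$ it forms $m^4q_i^2/q_j^2\le m^4/Q^2$ pairs. A period has at most $3nRm^2$ heavy edges outside its trunks.

Hence a period contains at most $R(R+3nR)m^4/Q^2\le4nR^2m^4/Q^2$ loose pairs. A graph with $h$ edges has largest eigenvalue at most $\sqrt{2h}$. Applying this to each period separately and using Lemma 3.3, we obtain
$$\alpha\ \le\ m^2\Big(1+\frac{3R\sqrt n}{Q}+O(m^{-1/2})\Big).\tag{2}$$

**The payment.** The balanced blocks of a round have expected total cost $(k-1)/2$. In a skew block with parameter $q$, the trunk and the track each have expected cost $\frac{q^2}{2(1+q^2)}$. For our parameters this lies between $\frac12(1-Q^{-2})$ and $\frac12$. By Lemma 4.1,
$$\mathbb E\,[p(\mathbf c)]\ \ge\ \frac{N}{N+1}\,(1-Q^{-2})\,(k+1)\,m^2\,\frac{LR}{2}.\tag{3}$$

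**The schedule.** Divide the $k$ strands into one *courier*, two *teams* of three, and $k-7$ *reserves*. The courier receives the track cost of every skew block and nothing else. It never meets the spine. All other strands meet the spine in each merge block, so they start every period at the same level as the spine.

Consider one period, and measure levels from this common starting value. Let $y_j\in[0,1]$ be the trunk cost in round $j$, and let $Z_j$ be the total cost of the balanced blocks in that round. Put $h_j=y_1+\dots+y_j$ and $y_0=h_0=h_{-1}=0$.

The two teams are *on duty* in alternate rounds. The team on duty meets the spine in every balanced block of the round, and two of its members meet the spine in the skew block.

In round $j$, each member of the other team has an allowance of $y_{j-1}+y_j$. We give the cost of each balanced block to a member whose remaining allowance covers it. If there is no such member, we give it to a reserve of lowest level.

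We claim that at the start of round $j$ the spine and the team on duty have level at most $h_{j-1}$, while the other team has level at most $h_{j-2}$. This holds for $j=1$. During round $j$, the team on duty stays at level at most $h_{j-1}$, and the spine rises to at most $h_j$. The other team rises to at most $h_{j-2}+y_{j-1}+y_j=h_j$. The teams then exchange roles, so the claim follows by induction. In particular, the spine and both teams reach the merge block at level at most $h_R$.

We next bound the reserves. Each balanced block costs at most $\eta$. If the reserves receive anything in round $j$, then each off-duty member has less than $\eta$ of its allowance left. So the reserves receive at most
$$\max\{0,\ Z_j-3(y_{j-1}+y_j)+3\eta\}\ \le\ \Big|Z_j-\frac{k-1}2\Big|+\frac{k-1}{2}-3(y_{j-1}+y_j)+3\eta .$$
The inequality holds because $\frac{k-1}2\ge6\ge3(y_{j-1}+y_j)$. This is where we need $k\ge13$.

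Since $\sum_j(y_{j-1}+y_j)\ge2h_R-1$, the reserves receive in the whole period at most
$$\frac{(k-7)R}{2}+6\Big|h_R-\frac R2\Big|+3+3\eta R+\sum_{j=1}^R\Big|Z_j-\frac{k-1}2\Big|.$$
No reserve exceeds the average level of the reserves by more than $\eta$, and there are $k-7\ge6$ of them. Therefore the common level rises during the period by at most
$$\Lambda=\frac R2+\Big|h_R-\frac R2\Big|+1+2\eta R+\sum_{j=1}^R\Big|Z_j-\frac{k-1}2\Big|.$$

**The expected longest path.** The costs of different blocks are independent. Bounding the mean deviation of a sum by its standard deviation, we get
$$\mathbb E\,\Big|h_R-\frac R2\Big|\le\sqrt R+\frac R{Q^2},\qquad \mathbb E\,\Big|Z_j-\frac{k-1}2\Big|\le\eta\sqrt n\le\frac k{\sqrt n}.$$

The final level $C$ of the courier is a sum of $LR$ independent variables. Each lies in $[0,Q^{2R}]$ and has mean at most $\frac12$. Hence $\mathbb E\max\{0,\,C-LR/2\}\le Q^{2R}\sqrt{LR}$.

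Let $\Lambda_1,\dots,\Lambda_L$ be the values of $\Lambda$ in the $L$ periods. Each is at least $R/2$, so Lemma 3.4 gives
$$\delta(\mathbf c)\ \le\ \max\Big\{\sum_\ell\Lambda_\ell,\ C\Big\}\ \le\ \sum_\ell\Lambda_\ell+\max\Big\{0,\ C-\frac{LR}2\Big\}.$$
Taking expectations,
$$\mathbb E\,[\delta(\mathbf c)]\ \le\ \frac{LR}{2}\Big(1+\frac4{\sqrt R}+\frac{6k}{\sqrt n}+\frac2{Q^2}+\frac{2Q^{2R}}{\sqrt L}\Big).\tag{4}$$

**The parameters.** Choose $N$, $R$ and $n$ large, then $Q$, then $L$, and finally $m$. In this order, every error term in (2), (3) and (4) can be made arbitrarily small. We obtain
$$\mathbb E\,[p(\mathbf c)]>(1-\varepsilon)(k+1)\,\alpha\;\mathbb E\,[\delta(\mathbf c)].$$
Some vector in the support therefore satisfies the inequality of the theorem. The equality is Corollary 2.7. ∎

By Theorem 2.4 and Lemma 2.5, the constant in Theorem 5.1 is the best possible.

### 5.2 Efficient Equilibria

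**Theorem 5.2.** *For every $k\ge6$ and $0<\varepsilon<1$, there is an acyclic network on which every truthful mechanism has a cost vector $\mathbf c$ with $p(\mathbf c)>(1-\varepsilon)\,\alpha\,\sigma^*(\mathbf c)$.*

*Proof.* Take a chain of $n$ balanced blocks, and draw the costs as in Section 4 with $\eta=1$. There are no loose pairs, so $\alpha\le m^2+O(m^{3/2})$. We will show that every vector in the support satisfies
$$\sigma^*(\mathbf c)\le c(E)+k^2.\tag{5}$$
Since $\mathbb E\,[c(E)]=n/2$, the theorem then follows from Lemma 4.1 by choosing $N$ and $n$ large, and then $m$ large.

If $c(E)=0$, apply Lemma 2.6 with $\pi=0$. Otherwise, split the blocks into consecutive intervals $I_1,\dots,I_k$. For $r<k$, let $I_r$ be the longest initial interval of the remaining blocks, possibly empty, whose cost is at most $c(E)/k$. Let $I_k$ consist of the rest, and let $D$ be its cost.

Then $D\ge c(E)/k$, so $I_k$ is nonempty. By maximality, each earlier interval costs more than $c(E)/k-1$. Hence $D\le c(E)/k+k$, and no interval costs more than $D$.

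**The $(k+1)$-flow.** In a block of $I_r$, strand $r$ is *active* and takes the lane through the marked edge. The strands meeting the spine are $k-2,k-1,k$ if $r\le k-3$, and $1,2,3$ otherwise. As $k\ge6$, these indices are all greater than $r$ in the first case and all smaller than $r$ in the second. Let $F$ be the flow that the proof of Lemma 3.4 builds from this schedule.

**The potential.** Set $\pi(s)=0$ and $\pi(t)=D$. In a block of $I_r$, define $\pi$ as follows.

- Each inlet has the potential of the outlet that precedes it in $F$, or $0$ in the first block.
- Along the active lane, $\pi$ increases by exactly the cost of each edge.
- After its inlet, a strand $r'\ne r$ has potential $0$ if $r'>r$, and potential $D$ if $r'<r$.
- The hubs and the four paths between them have the common potential of the three strands that meet the spine.

The middle vertex of a link outside the blocks gets the potential of the link's tail. Thus strand $r$ starts at $0$, accumulates the cost of $I_r$, and then rises to $D$. The spine rises once, from $0$ to $D$. Hence $\pi(v)-\pi(u)\ge c(uv)$ on $F$.

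**The winning set.** Delete from $F$ the active lane of every block, together with the links of $F$ that enter and leave it. Whenever two consecutive blocks have different active strands $r<r'$, add the link from the outlet of strand $r'$ in the first block to the inlet of strand $r$ in the second. This restores flow conservation, so the result is a $k$-flow $S$. It avoids all marked edges, so it has cost $0$ and is a feasible set of minimum cost.

Each added link starts at potential $0$, so $\pi$ does not decrease along it. On the active lanes, the potential differences equal the costs. On the deleted links, $\pi$ is constant. For the link into $t$, this holds because strand $k$ finishes at exactly $D$.

Lemma 2.6 now gives an efficient equilibrium with payment $kD\le c(E)+k^2$. This proves (5). ∎

## 6 Conclusions and Open Problems

For $k\ge13$, we have shown that $\alpha\frac{k+1}{k}$ is the best frugality guarantee proportional to $\alpha$ that holds on all networks against the buyer-optimal Nash equilibrium. In particular, no truthful mechanism can match the payments of min-max pruning on all networks to within a factor smaller than $k+1$. Any better general bound for $\nu$ must therefore use more about $\nu$ than the inequality $\nu\ge k\delta$.

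Our arguments leave three questions unanswered. They do not determine the best constant for $\nu$, because our equilibria rely on unused links bidding above their costs. They do not determine the exact constant for $\sigma$ when $k\le12$, which includes the case of a single path. Finally, for efficient equilibria and $k\ge6$, they leave a gap between $\alpha$ and $\alpha\frac{k+1}{k}$.

## Appendix A: Analysis of the Benchmark

We use the following known result.

**Theorem A.1 ([6]; also proved in [2, Appendix B]).** *Let the edges of a network have nonnegative weights. Suppose that deleting any single edge leaves the minimum weight of a $k$-flow unchanged. Then there are $k+1$ edge-disjoint shortest $s$-$t$ paths.*

*Proof of Lemma 2.5.* Let $(\mathbf b,S)$ be an equilibrium. By conditions (2) and (3) of Definition 2.1, the weights $\mathbf b$ satisfy the hypothesis of Theorem A.1. Let $F$ be the union of the resulting $k+1$ shortest paths, and let $D$ be their common length.

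For every edge $uv\in F$, the bid $b(uv)$ is the difference between the distances from $s$ to $v$ and from $s$ to $u$. So every $s$-$t$ path in $F$ has total bid $D$, and every cycle in $F$ has total bid $0$. Since $\mathbf c\le\mathbf b$, we get $\delta(\mathbf c)\le D$. Since $S$ contains a $k$-flow, $b(S)\ge kD$. ∎

*Proof of Lemma 2.6.* Put $b(uv)=\pi(v)-\pi(u)$ on $F\cup S$, and $b(e)=c(e)+kD$ on all other edges. Condition (1) holds. Every $k$-flow inside $F\cup S$ has total bid $kD$; in particular, $b(S)=kD$.

Since $G$ is subdivided, every edge has a partner edge that lies on exactly the same $s$-$t$ paths. So a $k$-flow that is not contained in $F\cup S$ has at least two edges outside $F\cup S$. It follows that every feasible $T$ satisfies $b(T)\ge kD$, and also $b(T\setminus\{e\})\ge kD$ for each $e\notin F\cup S$.

This gives condition (2), and condition (4) for $e\notin F\cup S$. For $e\in F\setminus S$ we have $b(e)=c(e)$, so (4) follows from (2). For condition (3), take $k$ of the $k+1$ paths of $F$ that avoid $e$. ∎

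*Proof of Corollary 2.7.* Let $F$ attain $\delta(\mathbf c)$, and let $\pi(v)$ be the largest cost of a path from $s$ to $v$ in $F$. Remove a most expensive $s$-$t$ path from $F$. As $G$ is acyclic, the remainder $S$ is a $k$-flow. Lemma 2.6 applies with $D=\delta(\mathbf c)$, and together with Lemma 2.5 it gives $\sigma(\mathbf c)=k\delta(\mathbf c)$.

Restricted to the subnetwork $F$, these bids form an equilibrium in which all losers bid their costs. So $\nu\le k\delta(\mathbf c)$ on that subnetwork. Conversely, passing to a subnetwork cannot decrease $\delta$. By Lemma 2.5, every subnetwork therefore has $\nu\ge k\delta(\mathbf c)$. ∎

## Appendix B: Analysis of Chain Networks

### B.1 Proof of Lemma 3.1

At junction $i$, each of the three paths of a routing visits exactly one of $A_i$ and $B_i$. Both vertices are visited, since $A_i$ lies on $X_i$ and $B_i$ lies on $Y_{i+1}$. So two paths share one of these vertices, and the third path is *solitary* at the other.

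A path that is solitary at $A_i$ arrives on $X_i$ and leaves on $X_{i+1}$ or $P_{i+1}$. A path that is solitary at $B_i$ arrives on $P_i$ or $Y_i$ and leaves on $Y_{i+1}$. The possible solitary moves are therefore
$$X\to X,\qquad X\to P,\qquad P\to Y,\qquad Y\to Y.\tag{6}$$
Each of these moves can be realized by sending the other two paths through the other vertex.

For part (a), let $P_i$ be the given segment. Let one path follow $X_0,\dots,X_{i-1},P_i,Y_{i+1},\dots,Y_{d+1}$ and be solitary at every junction. It shares no vertex with the other two paths. Those start on $P_0,Y_0$ and end on $X_{d+1},P_{d+1}$, as required.

For part (b), note that by (6) a path traverses at most one $P$-line during a run of consecutive solitary moves. This yields the following observation.

> If a vertex $z$ reaches the tails of two lines of stage $i$, then it reaches all but at most one of the segments $P_j$ with $j\ge i$.

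Indeed, $z$ reaches two of the paths from stage $i$ onward. It reaches the third path at the first subsequent junction where that path is not solitary. Until then, the third path traverses at most one segment.

Taking $z$ to be the entry hub and $i=0$ proves the first statement of (b). The same argument, run backwards from the exit hub, proves the second.

For the last statement, fix a segment $P_i$. Let $i'\ge i$ be the first junction at which the path through $P_i$ is not solitary, with $i'=d+1$ if there is none. If $i'\le d$, the head of $P_i$ reaches the tails of two lines of stage $i'+1$. So $P_i$ fails to reach at most one segment $P_j$ with $j>i'$. This accounts for at most $d$ pairs.

If $i<j\le i'$, then by (6) the path through $P_i$ continues along $Y_{i+1},\dots,Y_j$. Thus $P_i$ is the last $P$-line before $Y_j$ on the path through $Y_j$, and $j$ determines $i$. This accounts for at most $d$ further pairs. ∎

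### B.2 Proof of Lemma 3.3

Let $F$ be any $(k+1)$-flow. All reachability statements below refer to $F$. If an edge $e$ reaches an edge $e'$, then some $s$-$t$ path in $F$ contains both. Removing that path leaves a $k$-flow, so $e$ and $e'$ are not adjacent in $\mathcal H(F)$.

We first note two facts, both of which use Lemma 3.2.

1. Each out-hub reaches every later in-hub. It suffices to check that the in-hub of each block reaches its out-hub. In a skew block the trunk provides the path, and in a merge block the hubs coincide. In a track of a balanced block, two paths start at the in-hub, and at most one of them ends at the lane exit.

2. The exit hub of a skew track reaches the hub of the next merge block, if there is one. Two paths of $F$ leave this exit hub, and at most one of them uses the single bypass of the merge block.

Call an edge of $F$ *regular* if it lies on a trunk, or on a segment that is reachable from its entry hub and reaches its exit hub. The chain has $O(m^2)$ edges, of which $O(m)$ belong to links. By Lemma 3.1(b), only $O(m)$ edges of $F$ are not regular.

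Let $e$ and $e'$ be regular edges in different blocks, with $e$ in the earlier block. The edge $e'$ is reachable from the in-hub of its block. If $e$ is not in a skew track, it reaches the out-hub of its own block, and hence $e'$, by Fact 1. If $e$ is in a skew track and the pair is not loose, then $e$ reaches $e'$ by Facts 1 and 2.

Consequently, every adjacent pair in $\mathcal H(F)$ belongs to one of three graphs.

- **The opposite pairs.** These form disjoint complete bipartite graphs, each with largest eigenvalue $\sqrt{m^4}=m^2$.
- **The loose pairs.** This graph has largest eigenvalue $\lambda$.
- **The adjacent pairs that contain a non-regular edge or lie on the same side of a block.** There are $O(m^3)$ pairs of the first kind. Two edges of the same trunk or segment are never adjacent. So, by Lemma 3.1(b), a track of order $d\le m$ contributes at most $2d\cdot d^2$ pairs of the second kind. This graph has $O(m^3)$ edges, and hence largest eigenvalue $O(m^{3/2})$.

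The largest eigenvalue of a nonnegative symmetric matrix is monotone in its entries and subadditive. Hence the largest eigenvalue of $\mathcal H(F)$ is at most $m^2+\lambda+O(m^{3/2})$, uniformly in $F$. ∎
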